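\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Q}{\mathsf{Q}}
\DeclareMathOperator{\wv}{wv}

\title{$k$-Means Clustering from a First Moment:\\Minimax Excess Distortion under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
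\maketitle

\begin{abstract}
The population $k$-means problem makes sense as soon as the data have a finite expectation, but its finite-sample theory has required a finite variance. We determine the minimax excess distortion without one. Let $k\ge2$, let the data lie in a separable Hilbert space with $p$-th central moment at most $\sigma^p$ for some $p\in[1,2)$, and suppose that some optimal quantizer gives every cluster mass at least $\alpha$. For $\alpha\le 1/(16k)$ and $N\alpha$ at least polylogarithmic in $N$, the dimension-free minimax rate from $N$ samples is, up to logarithmic factors,
\[
\sigma^2\Bigl(\frac{(k\alpha)^{1-2/p}}{\sqrt{N\alpha}}+\frac{\alpha^{-2/p}}{N}\Bigr).
\]
One estimator attains it without knowing $p$, $\sigma$ or $\alpha$. With the other parameters fixed, the exact order in $N$ is $\sqrt{\log N/N}$ for every $p\in[1,2)$. Infinite variance therefore costs a factor $\sqrt{\log N}$, even at $p=1$, where the case $k=1$ has no uniform rate at all. We also obtain cluster centers that converge almost surely under a finite expectation, with no prior information on the cluster sizes. The upper bounds rest on a self-bounding inequality: the tail of the loss difference of two quantizers is controlled by the distance between their centers and by the improvement that additional centers could bring.
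\end{abstract}

\section{Introduction}\label{sec:intro}

In $k$-means clustering, or vector quantization, a distribution is summarized by $k$ centers chosen to minimize the expected squared distance to the nearest one. Pollard~\cite{pollard} proved that the empirical minimizer is strongly consistent when the variance is finite. Much later work has asked how quickly the \emph{excess distortion} of a learned quantizer can decay with the sample size $N$. For bounded data in a Hilbert space the answer is $\sqrt{k/N}$ up to logarithms~\cite{bll,fmn,ac}.

Klochkov, Kroshnin and Zhivotovskiy~\cite{kkz} took the finite-sample theory down to two moments. They showed that the mass $\alpha$ of the lightest optimal cluster must then enter the rate, and proved a bound of order $\sigma^2\sqrt{k/(N\alpha)}$ up to logarithms. Blanchard, Jaffe and Zhivotovskiy~\cite{bjz} pointed out that the problem is still well defined with only a finite expectation. They showed that empirical $k$-means can then be inconsistent, even when the optimal centers are unique. They recovered convergence of the centers in $\R^d$ through a balance constraint that must be matched to the unknown distribution. Their results are asymptotic, and every finite-sample rate they survey assumes at least a finite variance. This leaves a basic question: \emph{how well can a quantizer be learned from $N$ samples that have only $p<2$ moments?}

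The case $k=1$ suggests a pessimistic answer. It is mean estimation, where the squared error cannot decay faster than $N^{-2(p-1)/p}$ uniformly~\cite{dllo}, and so does not decay uniformly at $p=1$. The case $k\ge2$ turns out to be different. Write $d_A(x)$ for the distance from $x$ to the centers $A$. In the paired difference
\[
d_B(x)^2-d_A(x)^2=\max_{a\in A}\bigl(2\langle a,x\rangle-\|a\|^2\bigr)-\max_{b\in B}\bigl(2\langle b,x\rangle-\|b\|^2\bigr)
\]
the term $\|x\|^2$ has disappeared. If what remains had a heavy upper tail, then a center placed far out on a ray from a point of $B$ through a point of $A$ would lower the distortion by a large amount. That cannot happen when $B$ is nearly optimal and has a center to spare. The objective thus supplies the tail bound that the moment assumption lacks. It does so one direction at a time: the norm $\|X\|$ may still have no moment above the first (Remark~\ref{rem:example}).

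We make four contributions.
\textbf{(C1)} We prove a self-bounding inequality for paired distortions that needs only a first moment (Lemma~\ref{lem:self}).
\textbf{(C2)} We construct a knockout tournament that attains the rate displayed in the abstract for all $(p,\sigma,\alpha)$ simultaneously (Theorem~\ref{thm:main}). We show that both terms of that rate are necessary (Proposition~\ref{prop:lower}).
\textbf{(C3)} We find the exact order in $N$, which is $\sqrt{\log N/N}$ for all $p\in[1,2)$ (Theorem~\ref{thm:exact}).
\textbf{(C4)} We give an estimator, with $k$ as its only parameter, whose centers are strongly consistent whenever the expectation is finite and an optimal $k$-point quantizer exists (Theorem~\ref{thm:consistent}).

\subsection{Related work}\label{sec:related}

\textbf{Rates for $k$-means.}
Bartlett, Linder and Lugosi~\cite{bll} proved minimax lower bounds for bounded data by perturbing the masses of paired atoms, as we do in Section~\ref{sec:lower}. Dimension-free upper bounds for bounded data appear in~\cite{bdl,fmn,ac}; see also the recent preprint~\cite{opt} on optimal rates. The closest works are~\cite{kkz} and~\cite{bjz}. Both use the cancellation of $\|x\|^2$ and constraints on cluster sizes, and~\cite{kkz} also uses quantiles of block means. Our class of distributions is that of~\cite{kkz} with the second moment replaced by a $p$-th moment.

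\textbf{Tournaments under heavy tails.}
Selection by robust pairwise comparisons is due, in its median-of-means form, to Lugosi and Mendelson~\cite{lm}; see~\cite{ll} for a min--max version. Zhao~\cite{zhao} analyzes a max--min tournament on paired squared losses for regression with $p\in(1,2)$ moments. There the comparison error scales with the distance between the candidates and never has to be computed. Lemma~\ref{lem:select} is a one-sided variant of the selection lemma of that paper. Estimating each link of a chain robustly, at its own confidence level, is an idea of Bartl and Mendelson~\cite{bm}.

\textbf{Standard tools, and what is new.}
We also use Maurey's sampling argument~\cite{pisier}, Feige's inequality~\cite{feige}, vector contraction~\cite{maurer}, the metric median of~\cite{ny,hs}, and a center-swapping argument of the kind familiar from local search~\cite{kanungo}. None of these is ours. To our knowledge, the self-bounding inequality, the upper and lower bounds for $p<2$, and the consistency theorem are new.

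\section{Setup and the Moment Gap}\label{sec:setup}

Let $X$ have law $P$ on a separable Hilbert space $\Hil$, with $\E\|X\|<\infty$, and fix $k\ge2$. For a finite nonempty $A\subset\Hil$ put $d_A(x)=\min_{a\in A}\|x-a\|$ and
\[
D(A)=\E\bigl[d_A(X)^2-\|X\|^2\bigr],\qquad \ex(A)=D(A)-\inf_{|B|\le k}D(B).
\]
The quantity $D(A)$ is finite. The excess distortion $\ex(A)$ is unchanged when $X$ and $A$ are translated together, and it is the usual one when the variance is finite. An estimator maps $N$ independent copies of $X$ to at most $k$ centers. We also view quantizers as $k$-tuples, with $\|A-B\|_2^2=\sum_j\|a_j-b_j\|^2$ and $\|A-B\|_\infty=\max_j\|a_j-b_j\|$. All ties, including those between Voronoi cells, are broken by a fixed order on indices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{assumption}[Moment]\label{ass:moment}
$\E\|X-\E X\|^p\le\sigma^p$ for some $p\in[1,2]$ and $\sigma>0$.
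\end{assumption}

\begin{assumption}[Lightest cluster]\label{ass:mass}
The infimum of $D$ is attained at some $A^*=(a_1^*,\dots,a_k^*)$ whose Voronoi cells $V_j$ have masses $\pi_j=P(V_j)\ge\alpha>0$.
\end{assumption}

\noindent Let $\cls(p,\sigma,\alpha)$ be the class of laws satisfying both assumptions. Optimality gives the centroid condition $a_j^*=\E[X\mid V_j]$. A lower bound on the masses is needed for a uniform rate even at $p=2$~\cite[Example~1.2]{kkz}. The minimax excess distortion $\mathfrak M_N(\delta)$ is the infimum of the $r$ for which some estimator satisfies $\Pr(\ex(\hat A)>r)\le\delta$ for all $P\in\cls(p,\sigma,\alpha)$. Our interest is in $p<2$; we allow $p=2$ wherever the proofs do.

\smallskip\noindent\textbf{The gap.}
The analysis of~\cite{kkz} bounds variances and covering numbers in terms of $\E\|X\|^2$. The next example shows that Assumption~\ref{ass:mass} does not bring this quantity back.

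\begin{remark}[The norm can be arbitrarily heavy-tailed]\label{rem:example}
Let $\xi$ be uniform on the $k$ vertices of a centered regular simplex, with covariance $\lambda I$ on their span. Let $Z$ be independent of $\xi$ and orthogonal to that span, and let $\|Z\|$ have any integrable law. Given $\|Z\|\in[i-1,i)$, let the direction of $Z$ be uniform over $\lceil i^2/\lambda\rceil$ orthonormal vectors and their negatives. Then $X=\xi+Z$ has variance at most $\lambda$ in each direction. The centroids of any $k$-cell partition span at most $k-1$ dimensions, so $D(A)\ge-(k-1)\lambda$ whenever $|A|\le k$. The vertices attain this value, and Assumption~\ref{ass:mass} holds with $\alpha=1/k$.
\end{remark}

\noindent We work instead with the \emph{gain} of $A$ over $B$ and with the \emph{weak variance} of a nonnegative random variable:
\[
Y_{A|B}=\bigl(d_B(X)^2-d_A(X)^2\bigr)_+,\qquad \wv(Y)=\sup_{u>0}u^2\Pr(Y>u).
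\]
Directly from the definitions,
\begin{equation}\label{eq:gain}
\ex(A)-\ex(B)=\E Y_{B|A}-\E Y_{A|B},\qquad \E Y_{F|B}=D(B)-D(B\cup F),\qquad Y_{A|B}\le Y_{A|F}+Y_{F|B}.
\end{equation}
Moreover $Y_{F|B}$ is subadditive in $F$, and $\wv(Y+Y')\le4\wv(Y)+4\wv(Y')$. If $\wv(Y)\le v$ and $b\ge1$, integrating the tail gives
\begin{equation}\label{eq:weak}
\E Y\le2\sqrt v,\qquad \E\bigl(Y-\sqrt{vb}\bigr)_+\le\sqrt{v/b},\qquad \E\bigl(Y\wedge\sqrt{vb}\bigr)^2\le v(1+\log b).
\end{equation}

\section{Main Results}\label{sec:results}

\begin{lemma}[Self-bounding inequality]\label{lem:self}
Suppose that $\E\|X\|<\infty$ and $\inf_{|B|\le k}D(B)>-\infty$. Let $S\ge0$ and
\[
\gamma\ge\frac4k\,\E\min\Bigl\{\|X\|^2,\ \frac{4S}{k}\|X\|\Bigr\}.
\]
Every $k$-tuple $B$ with $\sum_j\|b_j\|\le S$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\E Y_{F|B}\le3\ex(B)+\gamma|F|$ for every set $F$ with $1\le|F|\le k$;
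\item $\wv(Y_{A|B})\le4\gamma\|A-B\|_2^2+12\,\ex(B)\|A-B\|_\infty^2$ for every $k$-tuple $A$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:self})]
More than half of the centers of $B$ are short, and on average these are cheap to replace by the origin. Doing so frees room for $F$ within the budget of $k$ centers, which gives (i). If $a_j$ gains more than $u$ at a point $x$, then a suitable center on the ray from $b_j$ through $a_j$ gains at least $u^2/(4\|a_j-b_j\|^2)$ there. Applying (i) to such centers gives (ii).
\end{proof}

\begin{theorem}[Parameter-free upper bound]\label{thm:main}
Let $N\ge3$, $\delta\in(0,1/2)$ and $\Lambda^2=\log^5N+\log N\log(1/\delta)$. The estimator $\hat A$ of Section~\ref{sec:main} uses only the sample, $k$ and $\delta$. There is an absolute constant $C_0$ such that, for all $p\in[1,2]$, $\sigma>0$, $\alpha\ge C_0\Lambda^2/N$ and $P\in\cls(p,\sigma,\alpha)$, with probability at least $1-\delta$,
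\[
\ex(\hat A)\le C\sigma^2\Bigl(\Lambda\,\frac{(k\alpha)^{1-2/p}}{\sqrt{N\alpha}}+\Lambda^2\,\frac{\alpha^{-2/p}}{N}\Bigr).
\]
\end{theorem}

\noindent Together with Proposition~\ref{prop:lower}, this determines the rate in all parameters.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $\Hil$ be infinite-dimensional and let $\delta$ be a sufficiently small absolute constant. For $p\in[1,2]$ and $C\log^5N/N\le\alpha\le1/(16k)$,
\[
c\,\psi\le\mathfrak M_N(\delta)\le C\psi\log^5N,\qquad \psi:=\sigma^2\Bigl(\frac{(k\alpha)^{1-2/p}}{\sqrt{N\alpha}}+\frac{\alpha^{-2/p}}{N}\Bigr).
\]
\end{corollary}

\noindent For balanced clusters, $\alpha\asymp1/k$, the rate is $\sigma^2(\sqrt{k/N}+k^{2/p}/N)$. Once $N\ge k^3$, a first moment thus gives the same rate as bounded data, up to logarithms. The next result identifies the logarithm when only $N$ grows.

\begin{theorem}[Exact order in $N$]\label{thm:exact}
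Fix $k\ge2$, $p\in[1,2)$, $\alpha\le1/(k+1)$ and $\delta\le1/4$. In every separable Hilbert space of dimension at least one, for all sufficiently large $N$,
\[
\mathfrak M_N(\delta)\asymp\sigma^2\sqrt{\frac{\log N}{N}}.
\]
The implied constants and the threshold on $N$ depend only on $(k,p,\alpha,\delta)$.
\end{theorem}

\begin{remark}[Comparison of rates]
Logarithmic factors are omitted except in the last row.
{\small
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Assumption & Excess distortion & Source\\
\midrule
$\|X\|\le\sigma$ & $\sigma^2\sqrt{k/N}$ & \cite{bll,fmn,ac}\\
$p=2$ & at most $\sigma^2\sqrt{k/(N\alpha)}$ & \cite{kkz}\\
$p=1$, $\Hil=\R^d$ & tends to zero, no rate given & \cite{bjz}\\
$p\in[1,2)$ & $\sigma^2\bigl((k\alpha)^{1-2/p}/\sqrt{N\alpha}+\alpha^{-2/p}/N\bigr)$ & Corollary~\ref{cor:minimax}\\
$p\in[1,2)$, fixed $k,\alpha$ & $\sigma^2\sqrt{\log N/N}$ & Theorem~\ref{thm:exact}\\
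\bottomrule
\end{tabular}
\end{center}}
\end{remark}

\begin{theorem}[Consistency of the centers]\label{thm:consistent}
There are estimators $\tilde A_N$, using only the sample and $k$, with the following property. Suppose that $\E\|X\|<\infty$, that the support of $P$ has at least $k$ points, and that the infimum of $D$ is attained. Then, almost surely, $\ex(\tilde A_N)=O(N^{-1/2}\log^3N)$, and the infimum over optimal quantizers of their Hausdorff distance to $\tilde A_N$ tends to zero.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first describe the estimator. We then bound the scales of the optimal quantizer (Step~1) and show that one candidate is good (Step~2). We follow that candidate's branch up the knockout tree (Step~3) and finally compare the winner of the branch with the other finalists (Step~4).

\smallskip\noindent\textbf{Algorithm (knockout tournament).}
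Let $n=\lfloor N/4\rfloor$ and $L=\lceil\log_2N\rceil$. Take disjoint batches from the sample: an \emph{anchor batch}, a \emph{pool} and a \emph{final batch}, each of size $n$, and for $l=0,\dots,L$ a \emph{level batch} of size
\[
n_l=\Bigl\lfloor\frac N{32}\Bigl(2^{-l/2}+\frac1{L+1}\Bigr)\Bigr\rfloor .
\]
The $n_l$ sum to at most $N/4$.

\emph{Anchor.} Among the closed balls that are centered at a point of the anchor batch and contain more than half of that batch, take a smallest one. Move the origin to its center. The translation is undone at the end.

\emph{Candidates.} Write the pool as $X_1,\dots,X_n$. A candidate is a list of disjoint nonempty sets $I_1,\dots,I_k\subset[n]$. Its centers and scales are
\[
a_j=\frac1{|I_j|}\sum_{i\in I_j}X_i,\qquad \hat s_j=\frac1{|I_j|}\sum_{i\in I_j}\|X_i\|\ \ge\|a_j\|.
\]
Its \emph{type} $(S_1,S_2)$ is obtained by rounding $\sum_j\hat s_j$ and $(\sum_j\hat s_j^2)^{1/2}$ up to integer powers of two, with zero left unchanged.

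\emph{Tree.} Lemma~\ref{lem:tree} constructs from the pool a sequence of nested partitions $\mathcal T_0,\dots,\mathcal T_{L+1}$ of the candidates. The classes of $\mathcal T_0$ are the types, and those of $\mathcal T_{L+1}$ are singletons. There are at most $N^{12}$ types. For $l\le L$, a class of $\mathcal T_l$ has at most $N^{12\cdot2^l}$ children in $\mathcal T_{l+1}$, and any two of its members satisfy
\begin{equation}\label{eq:diam}
\|A-B\|_2\le2^{1-l/2}S_1,\qquad\|A-B\|_\infty\le2^{1-l/2}S_2 .
\end{equation}

\emph{Matches.} Given $n'$ observations of a nonnegative variable $Y$ and an integer $K\le n'$, form $K$ disjoint blocks of size $b=\lfloor n'/K\rfloor$. Divide each block sum by $b+1$, and let $\Q(Y)$ be the $\lceil K/26\rceil$-th smallest of the results. If $K>n'$, set $\Q(Y)=0$. The match statistic is
\[
T(A,B)=\Q(Y_{B|A})-\Q(Y_{A|B})=-T(B,A).
\]
The \emph{winner} of a finite field $\mathcal F$ is a minimizer of $\max_{B\in\mathcal F}T(A,B)$ over $A\in\mathcal F$.

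\emph{Knockout.} Each singleton is its own champion. For $l=L,L-1,\dots,0$, the champion of a class of $\mathcal T_l$ is the winner among the champions of its children. These matches use the level-$l$ batch and
\[
K_l=\bigl\lceil2000\bigl(12\cdot2^l\log N+\log(N/\delta)\bigr)\bigr\rceil
\]
blocks. The output $\hat A$ is the winner among the champions of the types, on the final batch with $K_0$ blocks.

\smallskip
The reason for using a low quantile is that $\Q(Y)$ is a lower confidence bound for $\E Y$ whatever the tail of $Y$. By Lemma~\ref{lem:quantile} and~\eqref{eq:gain}, if $A,B$ are independent of the batch, then with probability at least $1-2\exp(-K/2000)$,
\begin{equation}\label{eq:match}
T(A,B)\le\ex(A)-\ex(B)+C\sqrt{\frac{\wv(Y_{A|B})\,K\log N}{n'}} .
\end{equation}
The tail of the opponent's gain $Y_{B|A}$ does not appear in this bound.

We take $C_0$ large. The hypothesis $N\alpha\ge C_0\Lambda^2$ then makes $N$ larger than any required absolute constant, and gives $k\le1/\alpha\le N$.

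\smallskip\noindent\textbf{Step 1: The anchor and the scales.}
By Markov's and Hoeffding's inequalities, with probability at least $1-\exp(-n/8)\ge1-\delta/3$, more than half of the anchor batch lies within $4\sigma$ of $\E X$. The chosen ball then has radius at most $8\sigma$ and contains one of these points. Its center is therefore within $12\sigma$ of $\E X$. We condition on such an anchor and rename $13\sigma$ as $\sigma$, so that $\E\|X\|^p\le\sigma^p$ in the new coordinates. Put
\[
s_j=\E[\|X\|\mid V_j],\qquad\tau=\sigma(k\alpha)^{-1/p},\qquad\rho=\sigma\alpha^{-1/p},\qquad\gamma=384\,\alpha\tau^2 .
\]
Jensen's inequality gives $\sum_j\pi_js_j^p\le\sigma^p$, so $\sum_js_j^p\le\rho^p$. Since $1\le p\le2$,
\begin{equation}\label{eq:scales}
\sum_js_j\le k\tau,\qquad\sum_js_j^2\le\rho^2 .
\end{equation}
We have $\min\{t^2,96\tau t\}\le96\tau^{2-p}t^p$ and $\sigma^p=k\alpha\tau^p$. Hence Lemma~\ref{lem:self} applies with $S=24k\tau$ and this $\gamma$. It covers $A^*$ because $\|a_j^*\|\le s_j$, and subadditivity gives
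\begin{equation}\label{eq:star}
\E Y_{F|A^*}\le\gamma|F|\qquad\text{for every finite nonempty }F .
\end{equation}
Up to an absolute factor, the bound to be proved is
\[
r:=\Lambda k\tau\sqrt{\gamma/N}+\Lambda^2\rho^2/N .
\]

\smallskip\noindent\textbf{Step 2: A good candidate.}
Let $\ell=\lceil\log_2(6k/\delta)\rceil$ and $m_j=\lfloor n\pi_j/(4\ell)\rfloor\ge n\pi_j/(8\ell)$. For each $j$, set
\[
R_j=4s_j+\sqrt{\gamma m_j/\pi_j},\qquad U_j=\{x\in V_j:\|x-a_j^*\|\le R_j\}.
\]
Fix $j$ and write $Z=X-a_j^*$. Since $\E[\|Z\|\mid V_j]\le2s_j$, we have
\[
q:=P(V_j\setminus U_j)/\pi_j\le2s_j/R_j\le1/2 .
\]
Also $\E[\|Z\|\mid U_j]\le2s_j$, because passing from $V_j$ to $U_j$ removes the largest values of $\|Z\|$.

If $q>0$, a center at the centroid of $V_j\setminus U_j$ has expected gain at least $\|\E[Z\ind_{V_j\setminus U_j}]\|^2/(q\pi_j)$ over $A^*$. By~\eqref{eq:star} this is at most $\gamma$. The centroid condition $\E[Z\ind_{V_j}]=0$ now gives $\|\E[Z\mid U_j]\|^2\le4\gamma q/\pi_j$, which also holds if $q=0$.

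Let $\bar a$ be the mean of $m_j$ independent draws from $P(\cdot\mid U_j)$, and let $\bar s$ be the mean of their norms. Then $\E\bar s\le3s_j$. Using $\E[\|Z\|^2\mid U_j]\le2s_jR_j$, we get
\[
\pi_j\,\E\|\bar a-a_j^*\|^2\le\frac{8\gamma s_j}{R_j}+\frac{2\pi_js_jR_j}{m_j}\le10s_j\sqrt{\frac{\gamma\pi_j}{m_j}}+\frac{8s_j^2\pi_j}{m_j}.
\]
By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:group}
\bar s\le12s_j\qquad\text{and}\qquad\pi_j\|\bar a-a_j^*\|^2\le C\bigl(s_j\sqrt{\gamma\ell/N}+s_j^2\ell/N\bigr).
\end{equation}

By Chernoff's bound, the pool has at least $n\pi_j/4\ge\ell m_j$ points in $U_j$, except with probability $\exp(-n\alpha/16)$. Given their indices, these points are independent draws from $P(\cdot\mid U_j)$. Form $\ell$ disjoint groups of $m_j$ of them. Except with probability $2^{-\ell}$, some group $I_j$ satisfies~\eqref{eq:group}.

The total failure probability over $j$ is at most $\delta/3$. Otherwise $(I_1,\dots,I_k)$ is a candidate $A^\circ$. By~\eqref{eq:scales}, its type satisfies $S_1\le24k\tau$ and $S_2\le24\rho$. Assigning $V_j$ to $a_j^\circ$ and using the centroid condition,
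\begin{equation}\label{eq:good}
\ex(A^\circ)\le\sum_j\pi_j\|a_j^\circ-a_j^*\|^2\le C\bigl(k\tau\sqrt{\gamma\ell/N}+\rho^2\ell/N\bigr)\le Cr .
\end{equation}
We condition on such a pool, which fixes the tree.

\smallskip\noindent\textbf{Step 3: Climbing the tree.}
Let $\ex_l$ be the excess distortion of the champion of the class of $\mathcal T_l$ that contains $A^\circ$. Thus $\ex_{L+1}=\ex(A^\circ)$. Fix $l\le L$ and condition on the batches of the deeper levels. This fixes the field $\mathcal F$ competing for that class. Let $A$ minimize $\ex$ over $\mathcal F$, so that $\ex(A)\le\ex_{l+1}$.

Every $B\in\mathcal F$ has the type of $A^\circ$, so $\sum_j\|b_j\|\le24k\tau$. Lemma~\ref{lem:self}(ii) and~\eqref{eq:diam} give
\[
\wv(Y_{A|B})\le C2^{-l}\bigl(\gamma k^2\tau^2+\rho^2\ex(B)\bigr).
\]
Put $\omega_l^2=2^{-l}K_l\log N/n_l$, $\Omega=\sum_{l=0}^L\omega_l$ and $\eta_l=\omega_l/(2\Omega)$. By~\eqref{eq:match} and a union bound, with probability at least $1-2\delta/N$, all $B\in\mathcal F$ satisfy
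\begin{align*}
T(A,B)&\le\ex(A)-\ex(B)+C\omega_l\bigl(k\tau\sqrt\gamma+\rho\sqrt{\ex(B)}\bigr)\\
&\le\ex(A)-(1-\eta_l)\ex(B)+C\omega_l\bigl(k\tau\sqrt\gamma+\Omega\rho^2\bigr).
\end{align*}
The second line is the arithmetic--geometric mean inequality. Lemma~\ref{lem:select} then yields
\[
\ex_l\le\frac{1+\eta_l}{1-\eta_l}\,\ex_{l+1}+C\omega_l\bigl(k\tau\sqrt\gamma+\Omega\rho^2\bigr).
\]
Since $\sum_l\eta_l=1/2$, the product of the leading factors is at most $\exp(3/2)$. Therefore
\[
\ex_0\le C\bigl(\ex(A^\circ)+\Omega k\tau\sqrt\gamma+\Omega^2\rho^2\bigr).
\]
Finally, $K_l\le C(2^l\log N+\log(1/\delta))$ and $n_l\ge cN\max\{2^{-l/2},1/\log N\}$. These give
\[
\omega_l^2\le\frac CN\bigl(\log^3N+2^{-l/2}\log N\log(1/\delta)\bigr),\qquad\Omega\le\frac{C\Lambda}{\sqrt N}.
\]
Hence $\ex_0\le Cr$.

\smallskip\noindent\textbf{Step 4: The final round.}
Now let $A$ be the champion of the type of $A^\circ$, and let $B$ be any finalist. The centers of $B$ may be too long for Lemma~\ref{lem:self}, so we pass through $A^*$ and use $Y_{A|B}\le Y_{A|A^*}+Y_{A^*|B}$. For the first term, Lemma~\ref{lem:self}(ii) gives
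\[
\wv(Y_{A|A^*})\le4\gamma(25k\tau)^2\le C(k\gamma)^2/\alpha .
\]
For the second, \eqref{eq:gain} and~\eqref{eq:star} give
\begin{equation}\label{eq:anyB}
\E Y_{A^*|B}\le\ex(B)+k\gamma,\qquad\E Y_{F|B}\le\ex(B)+2k\gamma\quad\text{for }1\le|F|\le k .
\end{equation}

We next show that $B$ has a center close to each $a_j^*$. Let $M=\{(a_j^*+b)/2:b\in B\}$. Suppose $X\in V_j$, and let $b$ be the center of $B$ nearest to $X$. By the parallelogram law,
\[
\tfrac12d_B(a_j^*)^2\le\tfrac12\|a_j^*-b\|^2=\|X-b\|^2+\|X-a_j^*\|^2-2\bigl\|X-\tfrac{a_j^*+b}2\bigr\|^2\le Y_{A^*|B}+2Y_{M|A^*}.
\]
Integrating over $V_j$ gives $d_B(a_j^*)^2\le2(\ex(B)+3k\gamma)/\alpha$. Lemma~\ref{lem:extra}, with $\beta_0=\ex(B)+2k\gamma$ from~\eqref{eq:anyB} and $\beta_1=0$, now gives $\wv(Y_{A^*|B})\le8(\ex(B)+3k\gamma)^2/\alpha$. Altogether,
\[
\wv(Y_{A|B})\le C(\ex(B)+k\gamma)^2/\alpha .
\]

We have $K_0\log N\le C\Lambda^2$. By~\eqref{eq:match}, with probability at least $1-2\delta/N$, every finalist $B$ satisfies
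\begin{equation}\label{eq:final}
T(A,B)\le\ex(A)-\ex(B)+\frac{C\Lambda}{\sqrt{N\alpha}}\bigl(\ex(B)+k\gamma\bigr)\le\ex(A)-\tfrac12\ex(B)+Cr,
\end{equation}
where the last step uses that $C_0$ is large. Lemma~\ref{lem:select} gives $\ex(\hat A)\le4\ex(A)+Cr\le Cr$. The failure probabilities add up to at most $2\delta/3+2(L+2)\delta/N\le\delta$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

The lower bound is Proposition~\ref{prop:log}. For the upper bound it suffices to treat $p=1$, since $\cls(p,\sigma,\alpha)\subset\cls(1,\sigma,\alpha)$. In this section $C'$ may depend on $(k,\alpha,\delta)$, and $N$ is large.

\smallskip\noindent\textbf{Algorithm (hold-out minimization).}
Choose the anchor and the pool as in Section~\ref{sec:main}. Keep the candidates with $|I_j|\ge m_0:=n\alpha/(8\ell)$ for all $j$, where $\ell=\lceil\log_2(6k/\delta)\rceil$. Write the final batch as $X_1',\dots,X_n'$, and put $f_A(x)=\min_j(\|a_j\|^2-2\langle a_j,x\rangle)$. Return the kept candidate $\check A$ that minimizes $\sum_if_A(X_i')$.

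\smallskip\noindent\textbf{Step 1: The pool.}
Steps 1 and 2 of Section~\ref{sec:main} apply unchanged, and the candidate $A^\circ$ is kept. By the middle bound in~\eqref{eq:good}, $\ex(A^\circ)\le C'\sigma^2/\sqrt N$. By Markov's inequality,
\[
R:=\frac1{m_0}\sum_{i=1}^n\|X_i\|\le C'\sigma
\]
except with probability $\delta/6$. We condition on these events, whose total probability is at least $1-5\delta/6$. Every center $a$ of a kept candidate satisfies
\begin{equation}\label{eq:zonoid}
\|a\|\le R,\qquad|\langle a,z\rangle|\le\frac1{m_0}\sum_{i=1}^n|\langle X_i,z\rangle|\quad\text{for all }z\in\Hil .
\end{equation}

\smallskip\noindent\textbf{Step 2: One direction at a time.}
Let $v$ be a unit vector and $u>0$. Since $k\ge2$, the set $\{0,uv\}$ is an admissible quantizer. Hence
\[
u^2\Pr(\langle v,X\rangle>u)\le\E\bigl(2u\langle v,X\rangle-u^2\bigr)_+=-D(\{0,uv\})\le-D(A^*)=\sum_j\pi_j\|a_j^*\|^2\le\frac{\sigma^2}\alpha .
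\]
Thus $\wv(|\langle v,X\rangle|)\le2\sigma^2/\alpha$. Let $\bar Z=n^{-1}\sum_i\varepsilon_iX_i'$, with independent random signs $\varepsilon_i$. Clip each $\langle v,X_i'\rangle$ at $\pm\sqrt{2n\sigma^2/\alpha}$. Bounding the clipped part in $L_2$ and the remainder in $L_1$ by~\eqref{eq:weak}, we obtain
\begin{equation}\label{eq:direction}
\E|\langle v,\bar Z\rangle|\le C'\sigma\sqrt{\log N/N}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The uniform deviation.}
Maurer's inequality~\cite{maurer} states that, for a countable class of $\R^k$-valued maps $g$ and a function $h$ that is $1$-Lipschitz for the Euclidean norm,
\[
\E\sup_g\sum_i\varepsilon_ih(g(x_i))\le\sqrt2\,\E\sup_g\sum_{i,j}\varepsilon_{ij}g_j(x_i),
\]
where the $\varepsilon_{ij}$ are independent signs. We symmetrize and apply it with $h=\min$:
\begin{align*}
\E\,\ex(\check A)-\ex(A^\circ)&\le\E\sup_A\Bigl(D(A)-\frac1n\sum_if_A(X_i')\Bigr)\\
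&\le2\sqrt2\,k\Bigl(\frac{R^2}{\sqrt n}+2\,\E\sup_a|\langle a,\bar Z\rangle|\Bigr).
\end{align*}
By~\eqref{eq:zonoid} and~\eqref{eq:direction}, the last expectation is at most $C'R\sigma\sqrt{\log N/N}$. So $\E\,\ex(\check A)\le C'\sigma^2\sqrt{\log N/N}$. Markov's inequality at level $\delta/6$ completes the proof. \qed

\section{Lower Bounds}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $\Hil$ be infinite-dimensional, $k\ge2$, $p\in[1,2]$ and $1/N\le\alpha\le1/(16k)$. For every estimator there is a $P\in\cls(p,\sigma,\alpha)$ under which, with probability at least $c$,
\[
\ex(\hat A)\ge c\,\sigma^2\Bigl(\frac{(k\alpha)^{1-2/p}}{\sqrt{N\alpha}}+\frac{\alpha^{-2/p}}N\Bigr).
\]
\end{proposition}

\noindent The first term is the cost of deciding which clusters deserve a center. The second is the cost of locating one diffuse cluster that uses up the moment budget.

\begin{proof}
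It suffices to obtain each term separately. The symbols $\phi$ below denote orthonormal vectors.

\smallskip\noindent\textbf{Step 1 (Undecided signs).}
Both families are indexed by independent uniform signs $\theta_i$. Put $\epsilon=1/(4\sqrt{N\alpha})\le1/4$. In both, each observation casts a vote $\pm1$ on $\theta_i$ with probability $\frac q2(1\pm\theta_i\epsilon)$, for some $q\le4\alpha$, and otherwise abstains. The likelihood is proportional to $\prod_i(1+\theta_i\epsilon)^{N_i^+}(1-\theta_i\epsilon)^{N_i^-}$, where $N_i^\pm$ count the votes. The signs are therefore independent given the sample.

Call $i$ \emph{undecided} if $\epsilon|N_i^+-N_i^-|\le2$. Each value of an undecided sign has posterior probability at least $c_0=1/(1+\exp(6))$. Moreover,
\[
\epsilon^2\,\E(N_i^+-N_i^-)^2\le\epsilon^2Nq+(\epsilon^2Nq)^2\le5/16,
\]
so each $i$ is undecided with probability at least $11/12$.

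\smallskip\noindent\textbf{Step 2 (Paired atoms).}
Let $\kappa=k-1$ and $t=\sigma(k\alpha)^{-1/p}/8$. For $i\le\kappa$, put mass $2\alpha(1\pm\theta_i\epsilon)$ at $t\phi_{i,\pm}$. Put the remaining mass $w_0\ge3/4$ at the origin. The central $L_p$ norm is at most $2t(4k\alpha)^{1/p}\le\sigma$. Call a nonzero atom \emph{heavy} or \emph{light} according to whether its mass is $w_+=2\alpha(1+\epsilon)$ or $w_-=2\alpha(1-\epsilon)$.

A quantizer $B$ partitions the atoms. Refine this partition, without reference to $\theta$, into exactly $k$ nonempty groups. Then $-D(B)/t^2$ is at most the sum over the groups $G$ of the \emph{scores}
\[
\frac1{P(G)}\sum_{x\in G\setminus\{0\}}P(x)^2 .
\]
A group without the origin, in which a fraction $f_G$ of the atoms is light, scores at most $w_+-\frac35(w_+-w_-)f_G$, because $w_-/w_+\ge3/5$. Let $W$ be the sum of $f_G$ over these $\kappa$ groups.

Suppose that the origin's group has $h$ heavy and $h'$ light atoms. Then $h+h'\le\kappa$. Also $h\le W$, since at least $h$ of the other groups have no heavy atom. The score of the origin's group is
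\[
\Phi(h,h')=\frac{hw_+^2+h'w_-^2}{w_0+hw_++h'w_-}\le\frac{w_+}4\le w_- .
\]
Adding light atoms therefore cannot lower it, and
\[
\Phi(h,h')\le\Phi(h,\kappa-h)\le\Phi(0,\kappa)+\frac{h(w_+^2-w_-^2)}{w_0}\le\Phi(0,\kappa)+\tfrac16(w_+-w_-)W .
\]
Summing the scores and using $w_+-w_-=4\alpha\epsilon$,
\[
-D(B)/t^2\le\kappa w_++\Phi(0,\kappa)-\alpha\epsilon W .
\]
The heavy atoms, together with the centroid of all other atoms, attain the value $\kappa w_++\Phi(0,\kappa)$. This quantizer is thus optimal. Each of its cells contains a heavy atom or the origin, so $P\in\cls(p,\sigma,\alpha)$. We have also shown that $\ex(B)\ge\alpha\epsilon t^2W$.

Take $B=\hat A$. Give each atom of a group $G$ without the origin the weight $1/|G|$, and the other atoms weight zero. The weights are at most one and sum to $\kappa$, and $W$ is the total weight of the light atoms. The undecided pairs carry expected weight at least $\kappa-2\kappa/12$. By Step~1, $\E W\ge\frac56c_0\kappa$. Since $W\le\kappa$, we get $\Pr(W\ge c_0\kappa/2)\ge c_0/3$ on average over $\theta$, and hence for some $\theta$. This gives the first term.

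\smallskip\noindent\textbf{Step 3 (A diffuse cluster).}
Now let $t=\sigma\alpha^{-1/p}/10$ and $\zeta=t/(2k^2)$, and let $d$ be large. Put mass $\alpha$ on the \emph{cloud}
\[
X'=t\Bigl(4\phi_0+\frac1{\sqrt d}\sum_{i=1}^d\xi_i\phi_i\Bigr),
\]
where the $\xi_i$ are independent signs with means $\theta_i\epsilon$. Put mass $\alpha$ at $-j\zeta\phi_0$ for $1\le j\le k-2$, and the rest at the origin. Then $\E\|X\|^p\le\alpha(5t)^p$, so Assumption~\ref{ass:moment} holds.

Let $\nu=\E X'$ and $V=\E\|X'-\nu\|^2\le t^2$. The cloud has variance at most $t^2/d$ in each direction. For $v\ne0$ we have $\|y-v\|^2\ge\|y\|^2+\frac12\|v\|^2-2\langle y,v/\|v\|\rangle^2$. Apply this with $y=X'-\nu$ and $v=b-\nu$, and bound a maximum over $b\in B$ by a sum. For $|B|\le k$ this gives
\begin{equation}\label{eq:cloud}
\E\,d_B(X')^2\ge V+\tfrac12d_B(\nu)^2-2kt^2/d .
\end{equation}

Suppose that $\E\,d_B(X)^2\le\alpha V$. By~\eqref{eq:cloud}, each of the $k-1$ atoms $y$ has $d_B(y)^2\le2kt^2/d<\zeta^2/4$ when $d$ is large. So $k-1$ distinct centers lie within $\zeta/2$ of the atoms, and all of them are more than $4t$ from the cloud. Some cloud point is within $t$ of $B$, hence of the remaining center. The cloud has diameter $2t$, so that center serves all of it, and $\E\,d_B(X)^2\ge\alpha V$.

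It follows that the atoms together with $\nu$ form an optimal quantizer, with cell masses at least $\alpha$. By~\eqref{eq:cloud},
\[
\ex(B)\ge\alpha\bigl(\tfrac12d_B(\nu)^2-2kt^2/d\bigr).
\]
By Step~1, with probability at least $5/6$, at least $d/2$ signs are undecided. Condition on such a sample and on $\hat A$. By Hoeffding's inequality, with posterior probability at least $1-k\exp(-cd)$, every $b\in\hat A$ has $\theta_i\langle b,\phi_i\rangle\le0$ for at least $c_0d/4$ indices $i$. In that case $d_{\hat A}(\nu)^2\ge c_0t^2\epsilon^2/4$. For $d$ large we conclude that, for some $\theta$, $\ex(\hat A)\ge c\alpha t^2\epsilon^2$ with probability at least $1/2$. This is the second term.
\end{proof}

\begin{proposition}[A logarithm is necessary]\label{prop:log}
Fix $k\ge2$, $p\in[1,2)$ and $\alpha\le1/(k+1)$. For all large $N$ and every estimator, there is a $P\in\cls(p,\sigma,\alpha)$, supported on a line, under which
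\[
\ex(\hat A)\ge c(k,p)\,\sigma^2\sqrt{\log N/N}
\]
with probability at least $2/5$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (A tie broken by the tail).}
Let $J=\lfloor\frac14\log_2N\rfloor$, $\epsilon=(NJ)^{-1/2}$ and $c_1=1/500$. For large $N$ we have $\epsilon2^J\le1/2$. Put
\[
m=\tfrac13+c_1\sum_{i=1}^J4^{-i}(2^i-1),\qquad\mu=c_1\epsilon\sum_{i=1}^J(1-2^{-i})\asymp\sqrt{\log N/N}.
\]
For $\theta=\pm1$, let $Q_\theta$ have mass $1/3$ at each of $-3m$ and $0$, mass $c_14^{-i}(1+\theta\epsilon2^i)$ at $2^i$ for $1\le i\le J$, and the remaining mass, which exceeds $1/4$, at $1$. Its mean is $\theta\mu$. Also
\[
\chi^2(Q_+\,\|\,Q_-)\le8c_1\epsilon^2J+16c_1^2\epsilon^2\le9c_1/N .
\]

Splitting the support into $G$ and $G^c$ lowers the within-cell variance by
\[
\frac{\bigl(\int_G(x-\theta\mu)\,dQ_\theta\bigr)^2}{Q_\theta(G)\,Q_\theta(G^c)} .
\]
This equals $\frac92(m+\frac23\theta\mu)^2$ for $G=\{x>0\}$ and $\frac92(m+\frac13\theta\mu)^2$ for $G=\{x<0\}$. Both values exceed $2/5$ for large $N$. For $G=\{x\ge2^i\}$ with $1\le i\le J$, we have $\int_Gx\,dQ_\theta\le3c_12^{-i}$ and $Q_\theta(G)\ge c_14^{-i}/2$, so the reduction is at most $108c_1<1/4$. The best split into two intervals therefore depends on $\theta$, and it beats every other split by at least $\mu/2$.

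\smallskip\noindent\textbf{Step 2 (The remaining centers).}
For a large constant $R$ depending on $k$, let
\[
P_\theta=\frac3{k+1}Q_\theta+\frac1{k+1}\sum_{j=1}^{k-2}\delta_{-jR}.
\]
A quantizer partitions the support into intervals. We refine this partition to exactly $k$ intervals, whose within-cell variance is then a lower bound for $\E\,d_B(X)^2$.

By the estimates of Step~1, every interval $G$ satisfies $(\int_Gx\,dQ_\theta)^2\le C\,Q_\theta(G)$. If an atom $-jR$ is not alone in its cell, the within-cell variance is consequently at least
\[
\frac3{k+1}\Bigl(\int x^2dQ_\theta-Ck\Bigr)+\frac{(R-2)^2}{2(k+1)} .
\]
If all these atoms are alone, it is at most $\frac3{k+1}\int x^2dQ_\theta$. We choose $R$ so that the first bound exceeds the second by $1$. The unique best partition then isolates these atoms and splits $Q_\theta$ optimally. Its cells have mass at least $1/(k+1)$, and every other partition loses at least $3\mu/(2(k+1))$.

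\smallskip\noindent\textbf{Step 3 (Testing).}
By Pinsker's inequality, the total variation distance between $P_+^{\otimes N}$ and $P_-^{\otimes N}$ is at most $\sqrt{9c_1/2}<1/10$. The two best partitions differ, so for one value of $\theta$ the estimator misses the best partition with probability at least $2/5$. Because $p<2$, the series $\sum_i2^{(p-2)i}$ converges, and the $p$-th moments of $P_\theta$ are bounded in terms of $(k,p)$ alone. Rescaling the line completes the proof.
\end{proof}

\section{Parameter-Free Consistency}\label{sec:consistency}

Small excess distortion does not by itself keep the centers bounded when the variance is infinite. We add a vanishing penalty to the last round.

\smallskip\noindent\textbf{Algorithm (penalized final).}
Run the knockout tournament with $\delta=N^{-2}$, and put $\lambda_N=N^{-1/2}\log^3N$. In the anchored coordinates, let $\tilde A_N$ be the finalist $A'$ that minimizes
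\[
\max_BT(A',B)+\lambda_N\|A'\|_\infty^2 ,
\]
where $B$ ranges over the finalists.

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
No set of fewer than $k$ centers is optimal, since adding a support point outside it strictly lowers $D$. An optimal quantizer therefore has $k$ cells of positive mass, and $P\in\cls(1,\sigma,\alpha)$ for some $\sigma,\alpha>0$. By the Borel--Cantelli lemma, almost surely the events of Section~\ref{sec:main} hold for all large $N$, with $r=O(N^{-1/2}\log^{5/2}N)$.

The finalist $A$ in~\eqref{eq:final} has $\ex(A)\le Cr$ and $\|A\|_\infty\le24\rho$. Its penalized score is thus at most $Cr+\lambda_N(24\rho)^2$. By antisymmetry, $T(\tilde A_N,A)\ge\frac12\ex(\tilde A_N)-Cr$. Hence
\[
\tfrac12\ex(\tilde A_N)+\lambda_N\|\tilde A_N\|_\infty^2\le Cr+\lambda_N(24\rho)^2=O(\lambda_N).
\]
This proves the rate. The anchors are bounded, so it also shows that the centers $\tilde a_{N,j}$ are bounded in the original coordinates.

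Every subsequence has a further subsequence along which, for each $j$, $\tilde a_{N,j}$ converges weakly to some $a_j$ and $\|\tilde a_{N,j}-a_j\|^2\to t_j\ge0$. Then $\|x-\tilde a_{N,j}\|^2\to\|x-a_j\|^2+t_j$ for all $x$. Dominated convergence gives
\[
\inf_{|B|\le k}D(B)=\E\Bigl[\min_j\bigl(\|X-a_j\|^2+t_j\bigr)-\|X\|^2\Bigr]\ge D(\{a_1,\dots,a_k\}).
\]
So $\{a_1,\dots,a_k\}$ is optimal, and almost surely $X$ has a nearest center $a_j$ with $t_j=0$. The centers with $t_j=0$ then form an optimal set, which forces $t_j=0$ for all $j$. The convergence is therefore in norm. As the first subsequence was arbitrary, the claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Established:} for $p\in[1,2)$, the dimension-free minimax excess distortion in all of $(N,k,\alpha,\sigma)$ up to logarithms, in the range of Corollary~\ref{cor:minimax}; an estimator that attains it without knowing the class; the exact order in $N$; and strongly consistent centers under a finite expectation.
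\textbf{Remaining:} the estimators enumerate subsets of the sample, so the results are statistical and give no efficient algorithm.

\smallskip\noindent\textbf{Open questions.}
\textbf{(Q1)}~What are the exact logarithmic factors when $k$ and $1/\alpha$ grow with $N$?
\textbf{(Q2)}~The estimator of Theorem~\ref{thm:exact} uses $\alpha$. Can the order $\sqrt{\log N/N}$ be reached without it?
\textbf{(Q3)}~What rates are possible when the infimum of $D$ is finite but not attained, a case exhibited in~\cite{bjz}?

\appendix

\section{Proof of Lemma~\ref{lem:self}}\label{app:self}

We first show that a bound on expected gains implies a tail bound.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $B$ be finite and $\beta_0,\beta_1\ge0$. Suppose that $\E Y_{F|B}\le\beta_0+\beta_1|F|$ whenever $1\le|F|\le k$. Then every $k$-tuple $A$ satisfies
\[
\wv(Y_{A|B})\le4\beta_1\sum_jd_B(a_j)^2+4\beta_0\max_jd_B(a_j)^2 .
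\]
\end{lemma}

\begin{proof}
Fix $u>0$ and write $\epsilon_j=d_B(a_j)$. Let $G_j$ be the event that $Y_{A|B}>u$ and that $X$ lies in the $j$-th Voronoi cell of $A$. If $\epsilon_j=0$, then $G_j$ is empty, and we discard $j$. Otherwise let $b$ be a point of $B$ nearest to $a_j$, and set
\[
t=1+\frac u{2\epsilon_j^2},\qquad z_j=b+t(a_j-b).
\]
Expanding the squares shows that
\[
\|x-z_j\|^2=t\|x-a_j\|^2-(t-1)\|x-b\|^2+t(t-1)\epsilon_j^2 .
\]
Since $\|x-b\|\ge d_B(x)$, on $G_j$ we have
\[
d_B(X)^2-\|X-z_j\|^2\ge t\bigl(d_B(X)^2-\|X-a_j\|^2\bigr)-t(t-1)\epsilon_j^2\ge\frac{tu}2\ge\frac{u^2}{4\epsilon_j^2}.
\]

Put $y_j=u^2\Pr(G_j)/(4\epsilon_j^2)$ and $\mathcal J=\{j:y_j>\beta_1\}$. The events $G_j$ are disjoint. If $\mathcal J$ is nonempty, the hypothesis for $F=\{z_j:j\in\mathcal J\}$ gives $\sum_{j\in\mathcal J}y_j\le\beta_0+\beta_1|\mathcal J|$. In all cases, $\sum_j(y_j-\beta_1)_+\le\beta_0$. Therefore
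\[
u^2\Pr(Y_{A|B}>u)=4\sum_j\epsilon_j^2y_j\le4\beta_1\sum_j\epsilon_j^2+4\beta_0\max_j\epsilon_j^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Call $j$ \emph{short} if $\|b_j\|\le2S/k$. Fewer than $k/2$ indices are not short, so at least $\lfloor k/2\rfloor+1$ are short. Let $W_j$ be the Voronoi cells of $B$, and define
\[
g_j=\E\bigl[(\|X\|^2-\|X-b_j\|^2)_+\ind_{W_j}\bigr].
\]
For short $j$, the positive part is at most $\min\{\|X\|^2,4S\|X\|/k\}$. The $g_j$ of the short indices thus sum to at most $k\gamma/4$, and their average is at most $\gamma/2$.

Suppose that $1\le|F|\le\lfloor k/2\rfloor$. Choose the $|F|+1$ short indices with the smallest $g_j$. Their $g_j$ sum to at most $(|F|+1)\gamma/2\le\gamma|F|$. Obtain $B'$ from $B$ by deleting these centers and adding $F\cup\{0\}$. Then $|B'|\le k$.

On the cell of a deleted center $b_j$,
\[
d_{B'}(x)^2-d_{B\cup F}(x)^2\le\min\{\|x\|^2,d_F(x)^2\}-\min\{\|x-b_j\|^2,d_F(x)^2\}\le\bigl(\|x\|^2-\|x-b_j\|^2\bigr)_+ .
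\]
On every other cell the left side is at most zero. Hence
\[
D(B)-\ex(B)\le D(B')\le D(B\cup F)+\gamma|F| ,
\]
which by~\eqref{eq:gain} says that $\E Y_{F|B}\le\ex(B)+\gamma|F|$.

Since $k\ge2$, a set of at most $k$ points splits into at most three parts of size at most $\lfloor k/2\rfloor$. Subadditivity gives (i). Part (ii) follows from Lemma~\ref{lem:extra} with $\beta_0=3\ex(B)$ and $\beta_1=\gamma$, because $d_B(a_j)\le\|a_j-b_j\|$.
\end{proof}

\section{One-Sided Estimation and Selection}\label{app:match}

\begin{lemma}[A low quantile of block means]\label{lem:quantile}
Let $Y\ge0$ be integrable, and compute $\Q(Y)$ from $n'\ge1$ independent copies with $K$ blocks. Each of the following holds with probability at least $1-\exp(-K/2000)$:
\[
\Q(Y)\le\E Y,\qquad\Q(Y)\ge\E Y-C\sqrt{\frac{\wv(Y)\,K(1+\log n')}{n'}} .
\]
\end{lemma}

\begin{proof}
If $K>n'$ or $\E Y=0$, both claims are immediate from~\eqref{eq:weak}. Otherwise let $\bar Y$ be a block mean. The corresponding block value is $\frac b{b+1}\bar Y$.

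Feige's inequality~\cite[Theorem~1]{feige} states that a sum of independent nonnegative variables, each of mean at most one, is less than its expectation plus one with probability at least $1/13$. Applied to $Y/\E Y$, it shows that each block value is at most $\E Y$ with probability at least $1/13$. If $\Q(Y)>\E Y$, fewer than $K/26$ blocks have this property. By Hoeffding's inequality, that has probability at most $\exp(-2K/26^2)$.

For the second claim, assume $v=\wv(Y)<\infty$. Apply Chebyshev's inequality to the block mean of $Y\wedge\sqrt{vb}$, and use~\eqref{eq:weak}. With probability at least $51/52$,
\[
\bar Y\ge\E Y-\sqrt{v/b}-\sqrt{52v(1+\log b)/b}.
\]
Multiplying by $b/(b+1)$ lowers this bound by at most $\E Y/(b+1)\le2\sqrt{v/b}$. If $\Q(Y)$ is below the resulting bound, then at least $K/26$ block values are below it. That has probability at most $\exp(-2K/52^2)$. Finally, $n'/(2K)\le b\le n'$.
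\end{proof}

\begin{lemma}[One-sided selection]\label{lem:select}
Let $T$ be antisymmetric on a finite field $\mathcal F$, with winner $\hat A$. Suppose that for some $A\in\mathcal F$, $\eta\in[0,1/2]$ and $a\ge0$,
\[
T(A,B)\le\ex(A)-(1-\eta)\ex(B)+a\qquad\text{for all }B\in\mathcal F .
\]
Then $(1-\eta)\ex(\hat A)\le2\ex(A)-(1-\eta)\min_{B\in\mathcal F}\ex(B)+2a$.
\end{lemma}

\begin{proof}
By antisymmetry and the definition of the winner,
\[
(1-\eta)\ex(\hat A)-\ex(A)-a\le T(\hat A,A)\le\max_BT(\hat A,B)\le\max_BT(A,B).
\]
The right side is at most $\ex(A)-(1-\eta)\min_B\ex(B)+a$.
\end{proof}

\section{The Knockout Tree}\label{app:tree}

\begin{lemma}\label{lem:tree}
Let $N\ge8$ and $k\le N$. For every pool there are at most $N^{12}$ types, and there are nested partitions $\mathcal T_0,\dots,\mathcal T_{L+1}$ of the candidates, starting with the types and ending with singletons, with the following property. For $l\le L$, every class of $\mathcal T_l$ satisfies~\eqref{eq:diam} and has at most $N^{12\cdot2^l}$ children.
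\end{lemma}

\begin{proof}
Let $M$ be the largest norm of a pool point used by a candidate. Both $\sum_j\hat s_j$ and $(\sum_j\hat s_j^2)^{1/2}$ lie in $[M/N,NM]$, and $M$ takes at most $n$ values. So there are at most $(n(2\log_2N+2)+1)^2\le N^{12}$ types. Within a type, $\|A\|_\infty\le\|A\|_2\le S_2\le S_1$, which gives~\eqref{eq:diam} for $l=0$. The type $(0,0)$ is left unsplit until the last level.

We use Maurey's argument~\cite{pisier}: a point in the convex hull of vectors of norm at most $R$ in a Hilbert space is within $R/\sqrt m$ of an average of $m$ of them, repetitions allowed. To see this, sample the $m$ vectors independently with the convex weights and compute the expected squared error.

Let $u_i=X_i/\|X_i\|$, with $u_i=0$ if $X_i=0$, and put $u_0=0$. Fix a nonzero type and an integer $m\ge1$. We give each candidate $A$ of this type two approximants.

\emph{Approximation in $\|\cdot\|_2$.} Since $\sum_j\hat s_j\le S_1$, the point $A\in\Hil^k$ lies in the convex hull of zero and the $kn$ vectors that have $S_1u_i$ in one slot and zeros elsewhere. It is therefore within $S_1/\sqrt m$ of one of at most $(kn+1)^m$ averages.

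\emph{Approximation in $\|\cdot\|_\infty$.} Let $\epsilon=S_2/\sqrt m$. If $\hat s_j\le\epsilon$, approximate $a_j$ by zero. Otherwise put $t_j=\lceil\hat s_j^2/\epsilon^2\rceil\le2\hat s_j^2/\epsilon^2$. Then $a_j$ lies in the convex hull of the vectors $\epsilon\sqrt{t_j}\,u_i$, $0\le i\le n$, and so is within $\epsilon$ of an average of $t_j$ of them. As $\sum_jt_j\le2m$, the whole approximant is determined by a list of at most $2m$ pairs $(j,i)$. There are at most $(k(n+1)+1)^{2m}$ such lists.

For $1\le l\le L$, obtain $\mathcal T_l$ by splitting each class of $\mathcal T_{l-1}$ according to the two approximants at $m=2^l$. The triangle inequality gives~\eqref{eq:diam}. There are at most $N^{6m}$ pairs of approximants, which bounds the number of children at the levels below $L$. At level $L$, the number of children is at most the number of candidates, which is at most $(k+1)^n\le N^{12\cdot2^L}$.
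\end{proof}

\end{document}
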